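# Send More Reviewers! Lower Bounds for Complete WEF1 Assignment with Unequal Paper Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many reviewers are needed to give every paper its required number of reviews while satisfying weighted envy-freeness up to one item (WEF1), the criterion that Payan and Zick adopt for papers with unequal demands. For $n$ papers with demands at most $K$ and no conflicts of interest, $Kn$ reviewers suffice, even if each writes only one review. We show that larger capacities save little in the worst case. Even with binary affinities and unlimited capacity, $\Omega(n^{1-6/K})$ reviewers can be necessary, and $\Omega(Kn/\log n)$ can be necessary once $K\ge 6\log n$. For binary affinities and unlimited capacity, we also give a polynomial-time algorithm that succeeds with $K^3n^{1-1/(K-1)}$ reviewers, so the exponent of $n$ in that setting is $1-\Theta(1/K)$. For general additive affinities, no constant factor of spare capacity guarantees a complete WEF1 assignment, even with demands at most five. For algorithms that see only rankings, the bound $Kn$ is optimal up to a factor that tends to two as $K$ and $n$ grow.

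## 1. Introduction

A conference must find reviewers for every submission, and it should spread the well-matched reviewers fairly. Payan and Zick (2022, 2024) treat this as a fair allocation problem, with papers as agents and reviewers as goods. When papers need different numbers of reviews, as in a second reviewing phase, they use *weighted envy-freeness up to one item* (WEF1) with demands as weights. Each paper compares the average affinity of its own reviewers with that of every other paper's reviewers, and may ignore one reviewer of the other paper. Their algorithm FairSequence targets this criterion and is available in OpenReview.

FairSequence can stop before all demands are met, and Payan and Zick report that it did so for a large conference. Their fallback algorithm gives up the fairness guarantee. For equal demands $k$ and no conflicts of interest, they prove that their round-robin algorithm finishes whenever there are at least $kn$ reviewers for $n$ papers. The analogous bound for demands at most $K$ is $Kn$. These bounds look wasteful, because they provide a different person for every review.

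With equal demands, they are indeed wasteful. If capacity is unlimited, every paper can take its $k$ best reviewers, so $k$ reviewers serve any number of papers. Unequal demands behave differently. Suppose that for each pair of reviewers there is a paper of demand five, with affinity $1$ for that pair and $0$ for everyone else. Add one paper $q$ of demand two. Whichever pair $q$ receives, some paper values $q$'s bundle at $1/2$ per review after ignoring one reviewer. That paper can obtain at most $2/5$ per review itself, so WEF1 fails regardless of capacity.

This example has only about $\sqrt{2n}$ reviewers, far fewer than $Kn$. How large must the reviewer pool be before a complete WEF1 assignment is guaranteed?

### 1.1 Our Contributions

Let $M(n,K,u)$ be the number of reviewers of capacity $u$ that guarantees a complete WEF1 assignment for $n$ papers with demands at most $K$. There are no conflicts of interest anywhere in this paper, and logarithms are base two. Counting and known results give
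$$\max\{K,\;Kn/u\}\le M(n,K,u)\le Kn.$$

Our main result (Theorem 3.2 and Corollary 3.3) places the answer near the upper end, even for unlimited capacity and binary affinities. The lower bound approaches linear growth in $n$ as $K$ increases. For $K\ge6\log n$, no algorithm improves on $Kn$ by more than a factor $O(\log n)$. The construction is recursive: papers with large demands restrict the bundles of papers with smaller demands, which then impose stronger restrictions on papers with still smaller demands. Table 1 lists our bounds.

| Setting | Range | Reviewers needed in the worst case | Result |
|---|---|---|---|
| Additive, unlimited capacity | $K\le4$ | exactly $K$ | Prop. 2.2 |
| Binary, unlimited capacity | $K\ge5$ | $\Omega(\sqrt n)$ and $\Omega(n^{1-6/K})$ | Cor. 3.3 |
| Binary, unlimited capacity | $K\ge6\log n$ | $\Omega(Kn/\log n)$ | Cor. 3.3 |
| Binary, unlimited capacity | $K\ge2$ | $O(K^3n^{1-1/(K-1)})$ | Thm. 5.2 |
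| Additive, capacity $u$, large $n$ | $K\ge5$ | $\Omega(n/\sqrt u)$ and $\Omega(n/u^{12/K})$ | Cor. 4.3 |
| Additive, capacity $u$, large $n$ | $K\ge12\log(Ku)$ | $\Omega(Kn/\log(Ku))$ | Cor. 4.3 |
| Rankings only, any capacity | $K\ge7$ | more than $(\lceil K/2\rceil-3)(n-1)$ | Thm. 4.4 |

*Table 1: Bounds on the reviewer pool. All hidden constants are absolute.*

Weakening WEF1 does not remove the obstruction. If we allow any fixed number of ignored reviewers and any fixed multiplicative error, then for every $\varepsilon>0$ some constant $K$ still forces $n^{1-\varepsilon}$ reviewers (Theorem 3.4). Nonexistence also occurs with ordinary parameters: there are arbitrarily large examples with demands two and five and six papers per reviewer (Proposition 4.1).

Finally, Theorem 5.2 shows that the dependence of the exponent on $K$ has the right order for binary affinities and unlimited capacity. We do not prove the corresponding upper bound for general additive affinities.

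### 1.2 Related Work

The closest work is that of Payan and Zick (2024), whose model we use. They give an instance with no complete EF1 assignment, but it relies on conflicts of interest. Their sufficient condition $m\ge kn$ is their Proposition 3.1. We know of no earlier lower bound on $M(n,K,u)$ beyond counting.

Chakraborty, Igarashi, Suksompong, and Zick (2021) introduce WEF1 and achieve it with a picking sequence when each good has one copy. Chakraborty, Segal-Halevi, and Suksompong (2022) study a family of related criteria. Han, Tao, and Xia (2023) compare bundles by average value, and show that deciding the existence of their up-to-one-item relaxation under size quotas is NP-complete. Their goods are not shared, and removing a good changes the denominator of the average.

For goods with copies, EF1 allocations exist when bundle sizes are not prescribed (Biswas & Barman, 2018), although the stronger EFX criterion can fail (Gafni, Huang, Lavi, & Talgam-Cohen, 2021). Our obstruction comes from combining copies with prescribed, unequal bundle sizes.

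We borrow two standard ideas. The branching pattern in Lemma 3.1 is that of the doubly logarithmic tree used for parallel maximum finding (Valiant, 1975). Testing fairness on prefixes of a ranking, as in Theorem 4.4, is the usual stochastic dominance approach (Aziz, Gaspers, Mackenzie, & Walsh, 2015).

## 2. Preliminaries

An instance has a set $P$ of at most $n$ papers and a set $R$ of $m$ reviewers. Paper $p$ has a demand $k_p\in\{1,\dots,K\}$ and an additive affinity function $v_p$ with nonnegative values. An *allocation* gives each paper a set $A_p\subseteq R$, with each reviewer in at most $u$ of these sets. We write $u=\infty$ for unlimited capacity. The allocation is *complete* if $|A_p|=k_p$ for every $p$. Reviewers may be left unused. We write $S+r$ and $S-r$ for adding and removing a reviewer.

A complete allocation is *WEF1* if, for all papers $p$ and $q$, some $r\in A_q$ satisfies
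$$\frac{v_p(A_p)}{k_p}\ge\frac{v_p(A_q-r)}{k_q}.$$
A paper is *binary* if it has affinity $1$ for a set $U_p$ of reviewers, which it *approves*, and $0$ for the rest. For a binary paper $p$, the condition becomes
$$\frac{|A_p\cap U_p|}{k_p}\ge\frac{|A_q\cap U_p|-1}{k_q}.\tag{1}$$

We define $M(n,K,u)$ as the least $m$ for which every instance with these parameters has a complete WEF1 allocation. We write $M_{01}(n,K,u)$ when all papers are required to be binary. Extra reviewers can be ignored, so one instance with $m$ reviewers and no complete WEF1 allocation proves $M>m$. Extra capacity can also be ignored, which gives
$$K\le M_{01}(n,K,\infty)\le M(n,K,\infty)\le M(n,K,u).$$
When $u=\infty$ and $m\ge K$, complete allocations always exist, so fairness is the only obstacle.

The following two baselines are proved in Appendix A. The first is a direct consequence of the result of Chakraborty et al. (2021).

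**Proposition 2.1.** *For every $u\ge1$, we have $M(n,K,u)\le Kn$. This bound is achieved by an algorithm that uses only the papers' rankings of reviewers.*

**Proposition 2.2.** *Suppose $u=\infty$ and $m\ge K$. If all demands are equal, or if $K\le4$, then giving each paper $p$ its $k_p$ best reviewers is WEF1.*

## 3. Unequal Demands with Unlimited Capacity

Given a complete allocation, call a set $B\subseteq R$ *$k$-separated* if every paper of demand at most $k$ receives at most one reviewer from $B$. The set $R$ cannot be $2$-separated if some paper has demand two. We will force it to be, using few papers.

The introductory example spends one paper on each pair of reviewers. We instead spend one paper on each pair of *sets* that are already separated. Such a paper approves many reviewers but can receive only two of them, so it has the same effect as a paper that approves only two.

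**Lemma 3.1.** *Let $k,t,x$ be positive integers and let $D\ge1$ be a power of two. Let $B$ be a disjoint union of $\ell$ cells of $t$ reviewers each, where $1\le\ell\le Dx^{D-1}$. There is a set $Q$ of binary papers, with demands at most $tD(k+1)-1$ and*
$$|Q|\le\bigl(1+2x(1-1/D)\bigr)\ell<3x\ell,$$
*such that $B$ is $k$-separated in every complete WEF1 allocation of every instance containing $Q$.*

*Proof.* We use induction on $D$, for all $k$ at once.

If $D=1$, then $B$ is a single cell. For $t=1$, no paper is needed. For $t\ge2$, we use one paper that approves $B$ and has demand $tk+1\le t(k+1)-1$. Its average value is at most $t/(tk+1)<1/k$. By (1), no paper of demand at most $k$ receives two reviewers from $B$.

Now let $D=2E$. Put $\ell'=Ex^{E-1}$ and $s=\lceil\ell/\ell'\rceil$, so that $s\le2x^E$. Divide the cells into $s$ nonempty parts $B_1,\dots,B_s$ of at most $\ell'$ cells each. By induction, we can add papers that force every part to be $(2k+1)$-separated. Their demands are at most $tE(2k+2)-1=tD(k+1)-1$.

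For each pair $i<i'$, add a paper that approves $B_i\cup B_{i'}$ and has demand $2k+1\le tD(k+1)-1$. This paper receives at most one reviewer from each part. Its average value is therefore at most $2/(2k+1)<1/k$. By (1), no paper of demand at most $k$ receives two reviewers from $B_i\cup B_{i'}$.

If $s\ge2$, any two reviewers of $B$ lie in such a union, so $B$ is $k$-separated. If $s=1$, then $B=B_1$ is already $k$-separated.

It remains to count the papers. The inductive calls use at most $(1+2x(1-2/D))\ell$ papers in total. Since $s-1<\ell/\ell'$, the number of new papers is
$$\binom s2\le x^E\cdot\frac{\ell}{\ell'}=\frac{2x\ell}{D}.$$
The two bounds add up to the claimed one. ∎

We now apply the lemma to the whole reviewer pool.

**Theorem 3.2.** *Let $D$ be a power of two and $t$ a positive integer with $3tD\le K+1$. For every $n\ge1$,*
$$M_{01}(n,K,\infty)\ge\frac{t}{12}\,n^{1-1/D}.$$

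*Proof.* Let $x=\lceil n^{1/D}\rceil$ and $\ell=\lfloor n/(3x)\rfloor$. Then $x\le2n^{1/D}$ and $\ell\le x^{D-1}$.

Suppose $\ell\ge1$. Take $t\ell$ reviewers and apply Lemma 3.1 to $B=R$ with $k=2$. This uses fewer than $3x\ell\le n$ papers, with demands at most $3tD-1\le K$. Add one paper of demand two that approves nobody. In a complete WEF1 allocation, $R$ would be $2$-separated, so this paper would receive at most one reviewer. This is a contradiction, and hence $M_{01}>t\ell$.

We also have $M_{01}\ge K\ge t$. Whatever the value of $\ell$, it follows that
$$M_{01}\ge t\max\{1,\ell\}\ge\frac{tn}{6x}\ge\frac{t}{12}n^{1-1/D}.\qquad∎$$

Demands up to $5$, $11$ and $23$ thus force $\Omega(n^{1/2})$, $\Omega(n^{3/4})$ and $\Omega(n^{7/8})$ reviewers, respectively. By Proposition 2.2, five is the smallest value of $K$ for which the pool must grow with $n$ when capacity is unlimited.

**Corollary 3.3.** *If $K\ge5$, then $M_{01}(n,K,\infty)\ge\frac1{12}\max\{\sqrt n,\;n^{1-6/K}\}$. If $n\ge2$ and $K\ge6\log n$, then for every capacity $u$,*
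$$\frac{Kn}{288\log n}\le M_{01}(n,K,\infty)\le M(n,K,u)\le Kn.$$

*Proof.* For the first claim, take $t=1$ and let $D$ be the largest power of two with $3D\le K+1$. Then $D\ge2$ and $D>K/6$.

For the second, choose a power of two with $\log n\le D<2\log n$, and put $t=\lfloor K/(3D)\rfloor\ge1$. Then $t\ge K/(6D)>K/(12\log n)$ and $n^{1/D}\le2$. The upper bound is Proposition 2.1. ∎

### 3.1 Weaker Fairness Criteria

One might hope to escape these bounds by ignoring more reviewers or tolerating a multiplicative error. For $\alpha\in(0,1]$ and an integer $c\ge1$, call a complete allocation *$(\alpha,c)$-fair* if, for all $p$ and $q$, some $S\subseteq A_q$ with $|S|\le c$ satisfies
$$\frac{v_p(A_p)+v_p(S)}{k_p}\ge\alpha\,\frac{v_p(A_q\setminus S)}{k_q}.$$
This condition is implied by weighted envy-freeness up to $c$ items and by its weak version (Chakraborty et al., 2021). It is also implied by WEF$(x,y)$ for all $x,y\in[0,1]$ (Chakraborty et al., 2022).

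**Theorem 3.4.** *For every $\alpha\in(0,1]$, integer $c\ge1$ and $\varepsilon>0$, there is a constant $K$ with the following property. For all sufficiently large $n$, some binary instance with at most $n$ papers, demands at most $K$, and at least $n^{1-\varepsilon}$ reviewers of unlimited capacity has no complete $(\alpha,c)$-fair allocation.*

The proof merges $c+1$ sets at a time instead of two, and appears in Appendix A.

## 4. Bounded Reviewer Loads and Ordinal Algorithms

Real reviewers accept only a few papers. Our first example shows that a complete WEF1 allocation can fail to exist in a large conference with small demands and loads.

**Proposition 4.1.** *For every $s\ge1$, there is a binary instance with $12s-3$ papers, demands in $\{2,5\}$ and capacity $u=6$ that has complete allocations, none of which is WEF1.*

*Proof.* Let $R=S\cup T$, with $|S|=s$ and $|T|=6s-2$. There are $6s-1$ *small* papers of demand two, each approving $S$. For each $r\in T$, there is a *large* paper of demand five approving $S+r$.

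The total demand is $42s-12=6|R|$. Listing $R$ six times in the same order and cutting the list into consecutive bundles gives a complete allocation, because $|R|\ge5$. In every complete allocation, $S$ supplies exactly $6s$ reviews.

Suppose a complete allocation is WEF1. By (1), if any paper receives two members of $S$, then every small paper receives at least one. It follows that some small paper $q$ receives a member of $S$. Otherwise, the $6s-2$ large papers would share all $6s$ reviews, and one of them would receive two.

Some large paper approves both reviewers of $q$. By (1), it receives at least three approved reviewers, and so at least two members of $S$. Every small paper therefore receives a member of $S$. This requires $(6s-1)+2>6s$ reviews from $S$, a contradiction. ∎

This example has no spare capacity, so the reviewers in $S$ cannot be left out. To handle spare capacity, we arrange all reviewers in tiers. Whichever reviewers are left out, the first few tiers will play the role of $S$.

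**Theorem 4.2.** *Let $D$ be a power of two, and let $t,u$ be positive integers with $6tD\le K+1$. Put $x=\lceil(tu)^{1/(D+1)}\rceil$. For all $n\ge5x^{D+1}$,*
$$M(n,K,u)\ge\frac{tn}{20\,(tu)^{1/(D+1)}}.$$

*Proof.* Let $h=\lfloor n/(5x^{D+1})\rfloor\ge1$ and $\ell=hx^D$. Take $\ell$ cells of $t$ reviewers each. Partition the cells in two arbitrary ways: into $hx$ *blocks* of $x^{D-1}$ cells, and into $x^D$ numbered *tiers* of $h$ cells. Let $Z_i$ be the union of the first $i$ tiers. We use three kinds of papers.

1. For each block, take the papers of Lemma 3.1 that force it to be $5$-separated. There are fewer than $3x\ell$ of these in total, with demands at most $6tD-1\le K$.
2. Take $x\ell+1$ *small* papers of demand two. Each has affinity $(K+1)^{-i}$ for every reviewer in tier $i$.
3. For each tier $i$ and block $B$, take a paper of demand five that approves $Z_i\cup B$. There are $x\ell$ of these.

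There are at most $5x\ell\le n$ papers in all. Suppose a complete WEF1 allocation exists.

For a small paper $q$, let $\tau(q)$ be the first tier that meets $A_q$. A tier supplies at most $htu\le hx^{D+1}=x\ell$ reviews, so the small papers cannot all have the same value of $\tau$. Choose small papers $q,q'$ with $i=\tau(q)<\tau(q')$.

We claim that every paper receives at most one reviewer from $Z_i$. The average value of $q'$ is at most $(K+1)^{-i-1}$. If $p$ received two reviewers from $Z_i$, then every $r\in A_p$ would satisfy
$$\frac{v_{q'}(A_p-r)}{k_p}\ge\frac{(K+1)^{-i}}{K}>(K+1)^{-i-1},$$
which violates WEF1.

Paper $q$ has one reviewer in $Z_i$, and its other reviewer lies in some block $B$. The paper of the third kind for $i$ and $B$ approves both. That paper receives at most one reviewer from $Z_i$, by the claim, and at most one from $B$, because $B$ is $5$-separated. Since $2/5<1/2$, condition (1) fails.

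Thus $M(n,K,u)>t\ell=thx^D\ge tn/(10x)$. The theorem follows from $x\le2(tu)^{1/(D+1)}$. ∎

**Corollary 4.3.** *Fix $K\ge5$ and a finite capacity $u$. For all sufficiently large $n$,*
$$M(n,K,u)\ge\frac{n}{20\min\{\sqrt u,\;u^{12/K}\}}.$$
*If also $K\ge12\log(Ku)$, then $M(n,K,u)\ge Kn/(960\log(Ku))$ for all sufficiently large $n$.*

*Proof.* For the first bound, take $t=1$ and let $D$ be the largest power of two with $6D\le K+1$. Then $D+1\ge\max\{2,K/12\}$.

For the second, choose a power of two with $\log(Ku)\le D<2\log(Ku)$, and put $t=\lfloor K/(6D)\rfloor\ge1$. Then $t\ge K/(24\log(Ku))$ and $(tu)^{1/(D+1)}\le2$. ∎

For $K=5$, the instances in Theorem 4.2 (with $D=t=1$) have total capacity at least $n\sqrt u/20$ and total demand at most $5n$. Hence no constant ratio of capacity to demand guarantees a complete WEF1 allocation.

### 4.1 Ordinal Algorithms

The tiers above need separate papers of demand five for each possible value of $i$. If an algorithm sees only rankings, the same papers can serve for every $i$, and the logarithmic loss disappears.

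**Theorem 4.4.** *Let $K\ge7$, $n\ge2$ and $m=(\lceil K/2\rceil-3)(n-1)$. There is a profile of strict rankings for $n$ papers with demands in $\{2,K\}$ such that, even with unlimited capacity, every complete allocation violates WEF1 for some additive affinities consistent with the rankings.*

*Proof.* Put $t=\lceil K/2\rceil-3$, and partition the reviewers $r_1,\dots,r_m$ into $n-1$ cells of size $t$. One paper $q$ has demand two and ranks reviewers by increasing index. For each cell $T$, a paper $p_T$ of demand $K$ ranks $T$ first, followed by the other reviewers by increasing index.

It suffices to find a violation of (1) in which a paper approves a prefix of its ranking. The violation is strict, so it survives a small perturbation that makes the affinities strictly decreasing along the ranking.

Let $A_q=\{r_a,r_b\}$ with $a<b$, and put $Z=\{r_1,\dots,r_{a-1}\}$. If some paper receives two reviewers from $Z$, then (1) fails when $q$ approves $Z$.

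Otherwise, let $T$ be the cell containing $r_b$, and let $p_T$ approve the prefix $T\cup Z\cup\{r_a\}$. It approves both reviewers of $q$, but receives at most $t+2<K/2$ approved reviewers itself. Again (1) fails. ∎

Any algorithm that uses only rankings and always returns a complete WEF1 allocation therefore needs more than $(\lceil K/2\rceil-3)(n-1)$ reviewers. By Proposition 2.1, $Kn$ reviewers suffice for such an algorithm.

## 5. A Sublinear Reviewer Pool for Binary Affinities

We now show that, for binary affinities and unlimited capacity, the exponent in Theorem 3.2 cannot approach one faster than $1-\Theta(1/K)$.

FairSequence does not give such a bound. Take $n\ge5$ reviewers, one of whom is called $a$. A paper $q$ of demand two approves only $a$. For each $r\ne a$, a paper of demand five approves $\{a,r\}$. FairSequence begins $q$'s bundle with $a$, and then every second reviewer violates (1). Yet a complete WEF1 allocation exists: give $q$ any two reviewers other than $a$, and give each remaining paper a bundle containing its approved pair. The difficulty is that $a$ is approved jointly with too many other reviewers. Our algorithm removes reviewers like $a$ before forming bundles.

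Fix $K\ge2$, and put
$$\Lambda=n^{1/(K-1)},\qquad N(\rho)=\Lambda^{K\rho-1}.$$
The function $N$ is nondecreasing, and $N(\rho)\ge1$ for $\rho\ge1/K$.

The algorithm maintains a set $X$ of *active* reviewers, and a *target* $j_p$ for the number of approved reviewers that paper $p$ will receive. Initially $X=R$ and $j_p=k_p$, and both only decrease. The *distance* between distinct active reviewers is
$$\delta(r,r')=\min\bigl(\{1\}\cup\{\,j_p/k_p: r,r'\in U_p\,\}\bigr).$$
We do not need a triangle inequality. A target will drop to zero only when $U_p\cap X$ is empty, so distances are always at least $1/K$.

A set $S\subseteq X$ is *$k$-spread* if, for every $i\ge1$, every subset of $S$ of size $i+1$ contains a pair at distance at least $i/k$. We will see that spread bundles cause no WEF1 violations for papers that meet their targets.

To ensure that spread sets are plentiful, we limit the number of close pairs. Give a pair at distance $\delta<1$ the *weight* $1/\lfloor N(\delta)\rfloor$, and give a pair at distance $1$ weight zero. A reviewer is *heavy* if the active pairs containing it have total weight at least one.

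Let $B(r,\rho)$ consist of $r$ and all active reviewers at distance at most $\rho$ from $r$. If $r$ is not heavy and $1/K\le\rho<1$, then fewer than $\lfloor N(\rho)\rfloor$ other reviewers lie in this ball. Therefore
$$|B(r,\rho)|\le N(\rho).\tag{2}$$

The next lemma says that when a paper cannot meet its target, lowering the target changes few distances.

**Lemma 5.1.** *Suppose no reviewer is heavy. Let $U\subseteq X$ and $0\le j<k\le K$. A polynomial-time procedure* Search$(U,k,j)$ *either returns a $k$-spread subset of $U$ of size $j+1$, or fails. If it fails with $j=0$, then $U$ is empty. If it fails with $j\ge1$, then at most $j^2N(j/k)/\Lambda$ pairs in $U$ have distance greater than $j/k$.*

*Proof.* For $j=0$, return any singleton if there is one. Now let $j\ge1$, and call a pair *far* if its distance exceeds $j/k$.

We greedily build disjoint groups $G_1,G_2,\dots\subseteq U$, each a far pair or a singleton. Every member of $G_{i+1}$ must lie outside $B(r,i/k)$ for all $r\in G_1\cup\dots\cup G_i$. We add far pairs while we can, and then singletons while we can. As soon as the union has at least $j+1$ members, we return any $j+1$ of them.

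The returned set is $k$-spread. To see this, take $i+1$ of its members, where $1\le i\le j$. If two belong to the same group, their distance exceeds $j/k\ge i/k$. Otherwise they come from $i+1$ different groups. The last of these groups has index at least $i+1$, so its member is at distance greater than $i/k$ from the others.

Suppose instead that the procedure gets stuck with $a$ groups, of which $b$ are pairs. The union has $a+b\le j$ members. If $b=0$, there are no far pairs, so assume $1\le b\le a$.

No far pair could be added after $G_b$. Hence every far pair has an endpoint in one of $2b$ balls of radius $b/k$. No singleton could be added after $G_a$, so $U$ is covered by $a+b$ balls of radius $a/k$. By (2), the number of far pairs is at most
$$2bN(b/k)\cdot(a+b)N(a/k)\le j^2\Lambda^{K(a+b)/k-2}\le\frac{j^2N(j/k)}{\Lambda}.\qquad∎$$

**Algorithm 1: Spread Assignment**

1. Set $X\leftarrow R$ and $j_p\leftarrow k_p$ for every paper $p$.
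2. Apply the first applicable rule below, and repeat until neither applies.
   - (a) If some reviewer is heavy, delete it from $X$.
   - (b) If some paper $p$ has $j_p\ge1$ and Search$(U_p\cap X,k_p,j_p-1)$ fails, decrease $j_p$ by one.
3. For each $p$, let $A_p$ be the set returned by Search$(U_p\cap X,k_p,j_p-1)$, or $\emptyset$ if $j_p=0$.
4. For each $p$, while $|A_p|<k_p$, add to $A_p$ an active reviewer outside $\bigcup_{r\in A_p}B(r,|A_p|/k_p)$.

**Theorem 5.2.** *Let $K\ge2$. On every binary instance with at most $n$ papers, demands at most $K$, unlimited capacity, and $m\ge K^3n^{1-1/(K-1)}$ reviewers, Algorithm 1 returns a complete WEF1 allocation in polynomial time.*

*Proof.* Step 2 has at most $m+nK$ iterations. The values $\lfloor N(\delta)\rfloor$ are integer parts of rational powers of $n$, whose exponents have numerator and denominator at most $K^2$. They can be computed in polynomial time, so the algorithm runs in polynomial time.

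We first bound the number of deletions. Let $W$ be the total weight of all active pairs, which is initially zero. Suppose rule (b) lowers the target of $p$ from $j+1$ to $j$. No reviewer is heavy at this moment, so Lemma 5.1 applies.

If $j=0$, no active pair is affected. Otherwise, the affected pairs are those in $U_p\cap X$ at distance greater than $j/k_p$. There are at most $j^2N(j/k_p)/\Lambda$ of them, and each now has weight at most $2/N(j/k_p)$. Thus $W$ increases by at most $2j^2/\Lambda$. The total increase over the whole run is at most
$$n\sum_{j=1}^{K-1}\frac{2j^2}{\Lambda}\le\frac{2K^3n}{3\Lambda}.$$
Each deletion lowers $W$ by at least one, and $W$ is never negative. Since $m\ge K^3n/\Lambda$, at the end of Step 2 we have
$$|X|\ge\frac{K^3n}{3\Lambda}>\frac{(K-1)n}{\Lambda}.$$

Next, we show that Step 4 succeeds. By (2), the balls around the current members of $A_p$ contain at most
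$$(K-1)\,N\!\left(\frac{K-1}{K}\right)=(K-1)\Lambda^{K-2}=\frac{(K-1)n}{\Lambda}$$
reviewers. Some active reviewer is therefore available. Adding it keeps $A_p$ spread, because it is at distance greater than $|A_p|/k_p$ from every current member. So each final bundle $A_p$ is $k_p$-spread, has size $k_p$, and contains at least $j_p$ reviewers approved by $p$.

Finally, we verify (1) for papers $p$ and $q$. It is immediate if $|A_q\cap U_p|\le1$. Suppose $|A_q\cap U_p|=i+1\ge2$. Since $A_q$ is $k_q$-spread, two reviewers $r,r'\in A_q\cap U_p$ have distance at least $i/k_q$. Paper $p$ approves both, so
$$\frac{i}{k_q}\le\delta(r,r')\le\frac{j_p}{k_p}\le\frac{|A_p\cap U_p|}{k_p}.\qquad∎$$

Together with Corollary 3.3, this gives, for all $K\ge5$,
$$\tfrac1{12}\,n^{1-6/K}\le M_{01}(n,K,\infty)\le\left\lceil K^3n^{1-1/(K-1)}\right\rceil.$$

## 6. Conclusion

With unequal demands, no replacement for FairSequence can always return a complete WEF1 assignment when a complete assignment exists. This remains true with no conflicts of interest and unlimited capacity. Once demands range up to $6\log n$, recruiting a different reviewer for every review is within a logarithmic factor of the smallest pool that guarantees success.

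These are worst-case statements, and they do not identify the cause of the failure reported for OpenReview. They do point to a feature of the criterion itself. WEF1 lets a paper with a large demand envy a small bundle whose average quality it could never match, because it cannot receive the same reviewer twice.

Two gaps remain. We do not know whether the logarithmic factor in Corollary 3.3 is necessary. We also do not know whether, for fixed $K\ge5$ and unlimited capacity, $o(n)$ reviewers suffice for general additive affinities. For $K\ge7$, Theorem 4.4 shows that an algorithm achieving this would have to use more than the rankings.

## Appendix A. Missing Proofs

**Proof of Proposition 2.1.** We use Theorem 3.3 of Chakraborty et al. (2021), which concerns additive valuations, positive weights $w_p$, and goods with one copy each. Repeatedly let an agent that minimizes (number of its picks so far)$/w_p$ take its favorite remaining good. The theorem states that the resulting allocation is WEF1.

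Apply this procedure to any $\sum_pk_p\le Kn$ reviewers, with $w_p=k_p$. A paper with $k_p$ picks is never selected while another paper is short of its demand. Hence every paper receives exactly its demand. The procedure uses only rankings. ∎

**Proof of Proposition 2.2.** Fix papers $p$ and $q$, and let $r^*$ maximize $v_p$ over $A_q$. For $\theta>0$, put $U=\{r:v_p(r)\ge\theta\}$. It suffices to prove
$$\frac{|A_p\cap U|}{k_p}\ge\frac{|(A_q-r^*)\cap U|}{k_q}$$
for every $\theta$, since integrating over $\theta$ gives WEF1.

The inequality is immediate if $|U|\ge k_p$ or if $i=|A_q\cap U|$ is zero. Otherwise $U\subseteq A_p$, so the left side is at least $i/k_p$. The right side is $(i-1)/k_q$. This settles the case of equal demands. If $k_p\le4$, then $k_p(i-1)\le4(i-1)\le i^2\le ik_q$, which settles the other case. ∎

**Proof of Theorem 3.4.** For a binary paper $p$, $(\alpha,c)$-fairness implies
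$$\frac{|A_p\cap U_p|+c}{k_p}\ge\alpha\,\frac{|A_q\cap U_p|-c}{k_q}.\tag{3}$$
Choose an integer $\beta>c(c+2)/\alpha$ and an integer $d\ge1$ with $(c/(c+1))^d<\varepsilon$. Put $\kappa_i=(c+1)\beta^i$ and $K=\kappa_d$. For $1\le i\le d$, let $e_i=c^{i-1}(c+1)^{d-i}$.

Given an integer $x\ge c+1$, form a rooted tree of depth $d$ in which each node of depth $i-1$ has $x^{e_i}$ children. The leaves are the reviewers, and we identify each node with the set of leaves below it. For every node of depth $i-1$ and every choice of $c+1$ of its children, create a paper of demand $\kappa_i$ that approves the union of those children. Add one more paper, of demand $c+1$, that approves nobody.

Suppose a complete $(\alpha,c)$-fair allocation exists. We show by downward induction on $i$ that every paper of demand at most $\kappa_i$ receives at most $c$ reviewers from each node of depth $i$. This is clear for $i=d$.

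Assume it for $i$, and suppose that a paper $q$ of demand at most $\kappa_{i-1}$ receives $c+1$ reviewers from a node of depth $i-1$. These reviewers lie in the union of some $c+1$ children. The paper $p$ that approves this union receives at most $c(c+1)$ approved reviewers, by the induction hypothesis. The left side of (3) is then at most
$$\frac{c(c+2)}{\kappa_i}<\frac{\alpha}{\kappa_{i-1}},$$
while the right side is at least $\alpha/\kappa_{i-1}$. This contradiction completes the induction.

At the root, we conclude that the added paper receives at most $c$ reviewers. Since its demand is $c+1$, no complete $(\alpha,c)$-fair allocation exists.

It remains to count. Put $L=(c+1)^d$. Then $e_1+\dots+e_i=L-c^i(c+1)^{d-i}$, so there are $m=x^{L-c^d}$ reviewers. The number of papers created with demand $\kappa_i$ is at most
$$x^{e_1+\dots+e_{i-1}+(c+1)e_i}=x^L.$$
The instance therefore has at most $dx^L+1$ papers. For large $n$, take $x=\lfloor((n-1)/d)^{1/L}\rfloor$. There are then at most $n$ papers and $\Omega\bigl(n^{1-(c/(c+1))^d}\bigr)$ reviewers, where the constant depends only on $c$ and $d$. This exceeds $n^{1-\varepsilon}$ for all sufficiently large $n$. ∎
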